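# Enforcing all bottleneck cover inequalities of the lot-sizing polytope in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atamtürk and Muñoz showed that bottleneck cover inequalities cut off the fractional extreme points of the linear relaxation of the lot-sizing problem, and they separated these inequalities in polynomial time for constant capacities. We treat arbitrary points and arbitrary capacities. We give a polynomial-time algorithm that cuts off every point violating an unlifted bottleneck cover or pack inequality, however small the violation. The cut need not itself be a bottleneck cover inequality, and we show that this cannot be required unless P = NP. A bound at least as strong as that of both families together can also be computed in polynomial time. The algorithms use the ellipsoid method.

## 1. Introduction

In the capacitated lot-sizing problem, known demands for one item must be met over $n$ periods. Production in a period requires a setup and is limited by a capacity, and the total cost of setups, production and inventory is to be minimized. The problem is NP-hard [12]. It occurs inside many larger planning models, so it matters both which inequalities strengthen its linear relaxation and whether they can be enforced efficiently.

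Barany et al. [4] describe the convex hull in the uncapacitated case. For general capacities, Atamtürk and Muñoz [2] introduce the bottleneck cover inequalities, which belong to Wolsey's submodular family [22] and dominate the flow covers of Padberg et al. [19] and Pochet [20]. They give facet conditions and liftings, and prove that every fractional extreme point of the linear relaxation violates a bottleneck cover inequality. For other points they give an $O(n^5)$ separation algorithm when capacities are constant, and a heuristic otherwise. Atamtürk et al. [1] derive explicit cover and pack inequalities on more general paths.

With unequal capacities, separation is hard already for knapsack sets [8, 16]. Known responses include pseudo-polynomial algorithms [15], approximate separation [7, 9], and generating only the cuts needed by a rounding procedure [17, 18]. Bazzi et al. [5] give quasi-polynomial extended formulations that imply slightly weakened knapsack cover and single-node flow cover inequalities; see also Fiorini et al. [10].

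Here we enforce all multi-period bottleneck cover inequalities, and the companion pack inequalities, with no weakening and no restriction on the capacities. Our main result, Theorem 2, gives a polynomial-time algorithm that finds a violated valid inequality whenever one of them is violated. A bottleneck cover can have many different excess values, on widely different scales. We treat each scale by a disjunction, and we link the disjunctions by consuming inventory in last-in-first-out order.

Unlike the constant-capacity algorithm of [2], ours is not combinatorial, may return a cut outside the given families, and has no guarantee for lifted inequalities.

We write $[i,k]=\{j\in\mathbb Z:i\le j\le k\}$, $\alpha^+=\max\{\alpha,0\}$ and $a(S)=\sum_{i\in S}a_i$. We use the bottleneck flow model of [2],
$$F=\{(x,y)\in\{0,1\}^n\times\mathbb R^n_+:\ y([1,i])\le u_i,\ \ y_i\le a_ix_i,\ \ i\in[1,n]\}.$$
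Periods are numbered backwards in time, $x$ and $y$ are the setup and production vectors, $a_i$ is a capacity, and $u_i$ is a cumulative demand. The linear relaxation of $F$ is denoted by $LF$.

Section 2 develops the algorithm. Section 3 treats two special cases and proves that exact separation is NP-complete. Section 4 concerns lifting, and Section 5 lists open questions.

## 2. Polyhedral analysis

**Assumptions.** The data are integers written in binary. Put $u_0=0$, $d_i=u_i-u_{i-1}$ and $U=a([1,n])$. As in [2], we assume without loss of generality that, for all $i\in[1,n]$,

(A1) $1\le a_i\le u_i$,

(A2) $0\le d_i\le a_i$.

The construction in this section does not use the bound $a_i\le u_i$.

### 2.1. Covers and packs

The min–max relationship of [2], together with the monotonicity of $u$, gives
$$\zeta(S):=\max\{y(S):(x,y)\in F\}=\min_{0\le k\le n}\{u_k+a(S\cap[k+1,n])\}.\tag{1}$$

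**Definition 1.** A nonempty set $S\subseteq[1,n]$ with largest element $h$ is a *bottleneck cover* if $a(S)>u_h$. Its inequality [2] is
$$y(S)+\sum_{i\in S}\min\{a_i,(a_i-\lambda_i)^+\}(1-x_i)\le u_h,\tag{2}$$
where $\lambda_i=\min_{0\le k<i}\{u_k+a(S\cap[k+1,n])\}-u_h$.

For disjoint $A,T\subseteq[1,n]$, the *pack inequality* (cf. [1, 22]) is
$$y(A)+\sum_{j\in T}(y_j-\mu_jx_j)\le\zeta(A),\qquad \mu_j=\zeta(A\cup\{j\})-\zeta(A).\tag{3}$$
Let $BF$ be the set of points of $LF$ that satisfy all inequalities (2) and (3).

To handle both families at once, we add inventories $s_k$ and variables $z_i$ indicating production at full capacity. They satisfy
$$x,z\in[0,1]^n,\quad s\in[0,U]^{n+1},\quad a_iz_i\le y_i\le a_ix_i,\quad s_i=s_{i-1}+d_i-y_i\ \ (1\le i\le n).\tag{4}$$
The two boxes in (4) are real, and $s=(s_0,\dots,s_n)$. If $s_0=0$, then $s_k=u_k-y([1,k])$ and $(x,y)\in LF$.

The *reflection* of the data and of a point is defined, with $j=n+1-i$, by
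$$a'_i=a_j,\quad d'_i=a_j-d_j,\quad x'_i=1-z_j,\quad z'_i=1-x_j,\quad y'_i=a_j-y_j,\quad s'_k=s_{n-k}.$$
Reflection preserves (A2) and (4).

**Definition 2.** Let $m\in[1,n]$ and $S\subseteq[1,m]$. Let $\sigma_0,\dots,\sigma_{m-1}>0\ge\sigma_m$ be integers such that $\sigma_i-\sigma_{i-1}$ equals $d_i-a_i$ for $i\in S$ and $d_i$ for $i\notin S$. Put $\lambda_i=\min_{0\le k<i}\sigma_k$. For each $i\in S$ choose one of the forms
$$c_i=a_ix_i-y_i+\min\{a_i,\lambda_i\}(1-x_i)\qquad\text{or}\qquad c_i=\lambda_i(1-z_i),$$
the second being allowed only if $a_i>\lambda_i$. Put $c_i=0$ for $i\notin S$. The resulting *profile inequality* is
$$s_0+c(S)\ge\sigma_0.\tag{5}$$

Every $c_i$ is nonnegative on (4). Moreover, $\sigma_0=\sigma_m+a(S)-d([1,m])\le U$.

**Proposition 1.** *Let $(x,z,y,s)$ satisfy (4) with $s_0=0$. Suppose that this point satisfies all profile inequalities and that its reflection satisfies all profile inequalities of the reflected data. Then $(x,y)\in BF$.*

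*Proof.* For a bottleneck cover $S$ put $\sigma_k=u_k+a(S\cap[k+1,n])-u_h$. Inequality (2) rearranges to
$$\sum_{i\in S}\big(a_ix_i-y_i+\min\{a_i,\lambda_i^+\}(1-x_i)\big)\ge\sigma_0.\tag{6}$$
We have $\sigma_0>0=\sigma_h$. Let $m$ be the first index with $\sigma_m\le0$. The terms of (6) with $i>m$ are nonnegative, so (6) follows from (5) for $S\cap[1,m]$, with the first form throughout.

For a pack inequality put $\bar\sigma_k=u_k+a(A\cap[k+1,n])-\zeta(A)\ge0$, and let $h$ be the last index with $\bar\sigma_h=0$. Inequality (3) rearranges to
$$s_n+\sum_{j\notin A\cup T}y_j+\sum_{j\in T}\mu_jx_j\ge\bar\sigma_n.\tag{7}$$
This is trivial if $h=n$, so let $h<n$. By (1), $\mu_j=\min\{a_j,\min_{k\ge j}\bar\sigma_k\}$ for $j\in T$ with $j>h$.

Apply (5) to the reflected point with $m=n-h$, with $\sigma_k=\bar\sigma_{n-k}$, and with $S$ the reflection of $[h+1,n]\setminus A$. This is a profile because $\bar\sigma_{j-1}-\bar\sigma_j$ equals $a_j-d_j$ for $j\in A$ and $-d_j$ otherwise. The period corresponding to $j$ has $\lambda=\min_{k\ge j}\bar\sigma_k$.

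If $j\in T$ and $a_j>\lambda$, choose the second form, which equals $\mu_jx_j$. Otherwise choose the first form. It is at most $y_j$, and if $j\in T$ then $y_j\le a_jx_j=\mu_jx_j$. Hence (5) implies (7). □

A profile divides $[1,m]$ into *blocks*. Set $k_0=0$, and let $k_t$ be the first index after $k_{t-1}$ with $\sigma_{k_t}<\sigma_{k_{t-1}}$. This sequence ends at some $k_r=m$. Define
$$B_t=[k_{t-1}+1,k_t],\qquad \Lambda_t=\sigma_{k_t}^+,\qquad \varepsilon_t=\Lambda_{t-1}-\Lambda_t>0.$$
Then $\lambda_i=\Lambda_{t-1}$ on $B_t$, and $\Lambda_r=0$. Every nonempty final segment $I=[p+1,k_t]$ of $B_t$ satisfies
$$a(S\cap I)-d(I)=\sigma_p-\sigma_{k_t}\ge\varepsilon_t.\tag{8}$$
With $E_t=c(B_t)+s_{k_{t-1}}-s_{k_t}-\varepsilon_t$, inequality (5) becomes
$$E_1+\dots+E_r+s_m\ge0.\tag{9}$$

*Example 1.* Let $a=(6,6,5,3)$, $u=(6,12,15,17)$ and $S=[1,4]$. Then $\sigma=(3,3,3,1,0)$, and (2) reads
$$y([1,4])+3(1-x_1)+3(1-x_2)+2(1-x_3)+2(1-x_4)\le17.$$
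The blocks are $\{1,2,3\}$ and $\{4\}$. At the feasible point $x=(1,0,1,1)$, $y=(6,0,5,3)$ we have $s=(0,0,6,4,3)$, $E_1=-3$ and $E_2=0$. Thus the term of a block can be negative, and it must then be offset later in the horizon. □

### 2.2. Inventory layers

We add variables $q_{il}$, for $0\le i\le l\le n$, subject to
$$q\ge0,\qquad \sum_{i=0}^lq_{il}=s_l\quad(l\in[0,n]).\tag{10}$$
The variable $q_{il}$ represents the part of $s_l$ that was added at index $i$, when inventory is consumed in last-in-first-out order along increasing indices. Call period $i$ *partial* if $0<y_i<a_i$.

**Definition 3.** A point $v=(x,z,y,s,q)$ satisfying (4) is *regular* if

1. $x_i$ is the indicator of $y_i>0$, and $z_i$ is the indicator of $y_i=a_i$;
2. for any partial periods $i<j$ there is a $k\in[i,j-1]$ with $s_k=0$;
3. $q_{il}=(\min_{i\le j\le l}s_j-s_{i-1})^+$, where $s_{-1}=0$.

Condition 2 is the regeneration property of Florian and Klein [11]. Conditions 1 and 2 are preserved by reflection.

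For an interval $B=[k+1,l]$ define the linear forms
$$L_B=\sum_{i=0}^kq_{il},\qquad \Delta_B=s_k-L_B,\qquad R_B=s_l-L_B.$$
Under (10), $R_B=\sum_{i\in B}q_{il}$.

**Proposition 2.** *A regular point satisfies (10) and $L_B=\min_{k\le j\le l}s_j$. The numbers $q_{ik}-q_{il}$, $i\in[0,k]$, are nonnegative and sum to $\Delta_B$.*

*Proof.* We have $q_{il}=\min_{i\le j\le l}s_j-\min_{i-1\le j\le l}s_j$. Summing over $i\in[0,k]$ gives the formula for $L_B$, and summing over $i\in[0,l]$ gives (10). Since $q_{il}$ is nonincreasing in $l$, the last assertion follows. □

### 2.3. A disjunction for one block

Bazzi et al. [5] distinguish cases by comparing the weight of the large items in a solution with their weight in the set defining an inequality. We adapt that idea, rounding each capacity separately so that the comparison loses nothing.

A *test* is a tuple $\tau=(k,l,M,\theta)$, where $0\le k<l\le n$, $M$ is a power of two with $1\le M\le U$, and $\theta\in\{0,a_1,\dots,a_n\}$. Its interval is $B=[k+1,l]$. Its weights are
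$$g_i=\lfloor a_i/M\rfloor\ \text{ if }a_i>\theta,\qquad g_i=0\ \text{ otherwise}.$$

An *outcome* of $\tau$ is a tuple $o=(e,f,\nu_0,\nu_1,\iota)$ with the following ranges.

- $e\in[k,l]$. We put $p=e$ if $e<l$ and $p=k$ if $e=l$, and we let $I=[p+1,l]$.
- $f\in I\cup\{0\}$. We put $J=I\setminus\{f\}$, with the convention $y_0=g_0=0$.
- $\nu_0,\nu_1\in[D-2n,D+3]$, where $D=\lfloor d(I)/M\rfloor$.
- $\iota\in[0,k]$. This entry is used only in Section 2.4.

Let $O_\tau$ be the set of outcomes of $\tau$. Outcomes of different tests are regarded as distinct. Define
$$\omega_0=\sum_{i\in J}g_ix_i+y_f/M,\qquad \omega_1=\sum_{i\in J}g_ix_i+g_f.$$

Recall that $C\subseteq J$ is a *cover* of a knapsack constraint $\sum_{i\in J}g_ix_i\le\kappa$ if $g(C)>\kappa$. Its cover inequality is
$$\sum_{i\in C}(1-x_i)\ge1.\tag{11}$$
The empty set is a cover when $\kappa<0$.

Let $Q_o$ be the polytope, possibly empty, of points $v$ satisfying (4), (10) and

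(Q1) $L_B=s_e\le s_k$;

(Q2) $z_i=x_i$ for $i\in J$, and $x_f=1$, $z_f=0$ if $f\ne0$;

(Q3) $\omega_b\ge\nu_b$, for each $b\in\{0,1\}$ with $\nu_b>D-2n$;

(Q4) all cover inequalities of $\sum_{i\in J}g_ix_i\le\nu_b-bg_f$, for each $b\in\{0,1\}$ with $\nu_b<D+3$.

**Proposition 3.** *For every regular point $v$ and every test there are $e,f,\nu_0,\nu_1$ such that, for every $\iota$, the point $v$ lies in $Q_o$ and satisfies the knapsack constraints named in (Q4).*

*Proof.* Let $e$ be the last index in $[k,l-1]$ with $s_e=L_B$, or let $e=l$ if there is none. Proposition 2 gives (Q1), and $s_j>L_B\ge0$ for $j\in[p+1,l-1]$. Hence $I$ contains at most one partial period. Let $f$ be this period, or $0$ if there is none. Then (Q2) holds.

Let $\nu_b$ be the element of $[D-2n,D+3]$ nearest to $\lfloor\omega_b\rfloor$. This gives (Q3). If $\nu_b<D+3$, then $\sum_{i\in J}g_ix_i+bg_f\le\lfloor\omega_b\rfloor\le\nu_b$. Since $x$ is binary, (Q4) follows. □

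Now fix a profile inequality. To the block $B_t$ we assign the test $\tau_t=(k_{t-1},k_t,M,\theta)$, where $M\le\Lambda_{t-1}<2M$ and $\theta$ is the largest element of $\{0,a_1,\dots,a_n\}$ not exceeding $\Lambda_{t-1}$. We write $O_t,\Delta_t,R_t$ for $O_{\tau_t},\Delta_{B_t},R_{B_t}$.

**Lemma 1.** *There is a set $O_t^*\subseteq O_t$ such that the functions*
$$H_o=\begin{cases}E_t+R_t-\Lambda_t&\text{if }o\in O_t^*,\\ E_t&\text{if }o\in O_t\setminus O_t^*\end{cases}$$
*satisfy $H_o\ge0$ and $H_o\ge\Delta_t-\varepsilon_t$ on $Q_o$.*

*Proof.* Write $k=k_{t-1}$, $l=k_t$, $\lambda=\Lambda_{t-1}$ and $\varepsilon=\varepsilon_t$. Since $a_i>\theta$ if and only if $a_i>\lambda$,
$$(a_i-\lambda)^+\le Mg_i\le a_i<Mg_i+2M.\tag{12}$$
Fix $o\in O_t$ and put $G=g(S\cap I)$. By (12) and (8), $MG\ge a(S\cap I)-2nM>d(I)-2nM$. Hence $G>D-2n$.

On $Q_o$ we have $y_i=a_ix_i$ for $i\in J$. For $i\in S\cap J$, both forms of $c_i$ equal $\min\{a_i,\lambda\}(1-x_i)$. We show that one of the inequalities
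$$\text{(a)}\ \ c(I)\ge\lambda,\qquad\qquad\text{(b)}\ \ c(I)+y(I)\ge d(I)+\varepsilon$$
holds on all of $Q_o$.

If $f\in S$ and $c_f$ has the second form, then $c_f=\lambda$ and (a) holds. Otherwise let $b=1$ if $f\in S$ and $b=0$ if not. When $b=1$ we have $c_f+y_f=a_f$. There are three cases.

1. Suppose $\nu_b=D+3$. By (12) and (Q3),
$$c(I)+y(I)\ge M\omega_b\ge M(D+3)>d(I)+2M.$$
Since $\varepsilon\le\lambda<2M$, (b) holds.

2. Suppose $\nu_b\ge G$. Then $\nu_b>D-2n$, so $\omega_b\ge G$ by (Q3). For $i\in S\cap J$,
$$c_i+y_i-a_i=-(a_i-\lambda)^+(1-x_i)\ge Mg_i(x_i-1),$$
while $y_i\ge Mg_ix_i$ for $i\in J\setminus S$. Adding these and the contribution of $f$ gives
$$c(I)+y(I)-a(S\cap I)\ge M(\omega_b-G)\ge0.$$
Now (b) follows from (8).

3. Suppose $\nu_b<\min\{G,D+3\}$. The set $C=\{i\in S\cap J:g_i>0\}$ has weight $G-bg_f>\nu_b-bg_f$, so (Q4) contains its cover inequality. Every $i\in C$ has $c_i=\lambda(1-x_i)$, and (a) holds.

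Let $O_t^*$ consist of the outcomes for which (a) holds on all of $Q_o$. For these outcomes,
$$E_t\ge\lambda+s_k-s_l-\varepsilon=\Lambda_t+\Delta_t-R_t.$$
Thus $H_o\ge\Delta_t$, and $\Delta_t\ge0$ by (Q1).

For the other outcomes (b) holds. Since $y(I)-d(I)=s_p-s_l$, it gives $E_t\ge s_k-s_p$. If $e<l$, this says $E_t\ge\Delta_t\ge0$. If $e=l$, it says $E_t\ge0$, and $c\ge0$ gives $E_t\ge s_k-s_l-\varepsilon=\Delta_t-\varepsilon$. □

### 2.4. Linking the blocks

We write each test as a disjunctive formulation in the manner of Balas [3]. We then condition on pairs of outcomes, as Sherali and Adams [21] condition on variables. Bienstock and McClosky [6] use related combinatorial disjunctions for knapsack and fixed-charge sets.

Let $K_o=\{\alpha(1,v):\alpha\ge0,\ v\in Q_o\}\cup\{0\}$. Because (4) and (10) bound all variables, $K_o$ is described by homogenizing the constraints of $Q_o$. Write $|w|$ for the first coordinate of $w\in K_o$. An affine function of $v$ is evaluated at $w$ by multiplying its constant term by $|w|$. In this way every linear inequality valid on $Q_o$ holds on $K_o$.

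We introduce a vector $w^o\in K_o$ for every outcome of every test, and require
$$\sum_{o\in O_\tau}w^o=(1,v)\qquad\text{for every test }\tau.\tag{13}$$

Next consider every pair of tests $\tau,\tau'$ with intervals $B=[k+1,l]$ and $B'=[k'+1,l']$ such that $l\le k'$. We introduce vectors $w^{oo'}\in K_{o'}$, for $o\in O_\tau$ and $o'\in O_{\tau'}$, and require
$$\sum_{o'\in O_{\tau'}}w^{oo'}=w^o\quad(o\in O_\tau),\qquad \sum_{o\in O_\tau}w^{oo'}=w^{o'}\quad(o'\in O_{\tau'}),\tag{14}$$
$$\sum_{o'\in O_{\tau'}:\ \iota(o')\in B}\Delta_{B'}(w^{oo'})=\sum_{i\in B}(q_{ik'}-q_{il'})(w^o)\qquad(o\in O_\tau).\tag{15}$$
Equation (15) lets $\iota(o')$ record the origin of a unit of inventory consumed during $B'$. Let $X$ be the polytope of points $v$ for which (13)–(15) have a solution.

**Theorem 1.** *The polytope $X$ contains every regular point, and every point of $X$ satisfies all profile inequalities.*

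*Proof.* Let $v$ be regular. For each test define a probability distribution $\pi$ on its outcomes. The entries $e,f,\nu_0,\nu_1$ are fixed as in Proposition 3. The entry $\iota$ equals $i$ with probability $(q_{ik}-q_{il})/\Delta_B$ if $\Delta_B>0$, and equals $0$ if $\Delta_B=0$. In both cases Proposition 2 gives
$$\Pr(\iota=i)\,\Delta_B=q_{ik}-q_{il}.$$
Therefore $w^o=\pi(o)(1,v)$ and $w^{oo'}=\pi(o)\pi(o')(1,v)$ satisfy (13)–(15).

Now let $v\in X$, fix a profile inequality, and apply Lemma 1 to each block. For $t\le j$ put $V_{tj}=\sum_{i\in B_t}q_{ik_j}$, so that $V_{tt}=R_t$.

Let $t<j$ and $o'\in O_j$. Split $w^{o'}$ over the outcomes $o\in O_t$ by (14). Use $H_{o'}\ge\Delta_j-\varepsilon_j$ when $o\in O_t^*$, and $H_{o'}\ge0$ otherwise. This gives
$$H_{o'}(w^{o'})\ge\sum_{o\in O_t^*}\big(\Delta_j(w^{oo'})-\varepsilon_j|w^{oo'}|\big).$$
Summing over the outcomes with $\iota(o')\in B_t$ and using (14) and (15), we obtain
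$$\sum_{o'\in O_j:\ \iota(o')\in B_t}H_{o'}(w^{o'})\ge\sum_{o\in O_t^*}\big((V_{t,j-1}-V_{tj})(w^o)-\varepsilon_j|w^o|\big).$$

Add these inequalities over all pairs $t<j$. Each $o'$ occurs at most once on the left, and those that do not occur have $H_{o'}(w^{o'})\ge0$. The right side telescopes in $j$, and $\sum_{j>t}\varepsilon_j=\Lambda_t$. Hence
$$\sum_{j=1}^r\sum_{o'\in O_j}H_{o'}(w^{o'})\ge\sum_{t=1}^r\sum_{o\in O_t^*}\big(R_t(w^o)-V_{tr}(w^o)-\Lambda_t|w^o|\big).$$
By (13) and the definition of $H_o$, the left side equals
$$\sum_{t=1}^rE_t(v)+\sum_{t=1}^r\sum_{o\in O_t^*}\big(R_t(w^o)-\Lambda_t|w^o|\big).$$
Cancelling the common terms and using (10) and (13), we find
$$\sum_{t=1}^rE_t(v)\ge-\sum_{t=1}^r\sum_{o\in O_t^*}V_{tr}(w^o)\ge-\sum_{i=1}^mq_{im}\ge-s_m.$$
This is (9). □

Let $X'$ be the same polytope for the reflected data. Let $Z$ be the set of $(x,y)$ for which there are $v=(\hat x,z,y,s,q)\in X$ and $v'\in X'$ such that $s_0=0$, $\hat x\le x\le\mathbf 1$, and the first four components of $v'$ are the reflection of $(\hat x,z,y,s)$.

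**Proposition 4.** $conv(F)\subseteq Z\subseteq BF$.

*Proof.* Let $(x,y)$ be an extreme point of $conv(F)$, and put $s_k=u_k-y([1,k])$. Suppose $i<j$ are partial and $s_k>0$ for all $k\in[i,j-1]$. Then a small amount of production can be moved between $i$ and $j$ in either direction, contradicting extremality.

Thus $(y,s)$ extends to a regular point, whose setup vector $\hat x$ satisfies $\hat x\le x$. Its reflection also extends to a regular point. Theorem 1 gives $(x,y)\in Z$, and $Z$ is convex.

If $(x,y)\in Z$, then $(\hat x,y)\in BF$ by Theorem 1 and Proposition 1. The left sides of (2) and (3) are nonincreasing in $x$, so $(x,y)\in BF$. □

### 2.5. Separation algorithm

There are $O(n^3\log 2U)$ tests, each with $O(n^5)$ outcomes. The system defining $Z$ therefore has polynomial size, apart from the cover inequalities (Q4). Separating those exactly is NP-hard [16], so we use some additional valid inequalities.

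Consider a knapsack constraint $\sum_{i=1}^Ng_ix_i\le\kappa$ with $g_1\ge\dots\ge g_N\ge0$, and put $\xi=\mathbf 1-x$. For a cover $C$ and an index $i\notin C$, every binary solution satisfies
$$\xi(C)+\xi(C\cap[1,i-1])+\xi_i\ge2.\tag{16}$$
Indeed, a binary solution has $\xi(C)\ge1$. If it violated (16), it would contain $i$ and all of $C$ except one item $j>i$, and so would weigh at least $g(C)>\kappa$.

Inequality (16) has pitch at most two, and such inequalities are separated approximately in [9]. The next lemma has no approximation error. Its proof uses the rounding technique of Ibarra and Kim [14].

**Lemma 2.** *Given a rational $x$ with $0\le x\le\mathbf 1$, one can in polynomial time either find a violated inequality (11) or (16), or conclude that $x$ satisfies all inequalities (11).*

*Proof.* For $P\subseteq[1,j]$ define
$$\rho(P)=1-\xi(P),\qquad \gamma_j(P)=\max_{i\in[1,j]\setminus P}\big(1-\xi(P\cap[1,i-1])-\xi_i\big)^+,$$
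where an empty maximum is zero. Suppose that a cover $C$ satisfies
$$C\cap[1,j]=P,\qquad \xi(C)<1+\gamma_j(P).\tag{17}$$
If $\gamma_j(P)=0$, then (11) is violated. Otherwise (16) is violated for an index $i$ attaining the maximum.

We build lists of sets, starting with $\{\emptyset\}$. At stage $j=1,\dots,N$, replace each listed set $P$ by $P$ and $P\cup\{j\}$. Treat each new set $P$ as follows.

- If $\rho(P)\le0$, discard it.
- If $\rho(P)>2\gamma_j(P)$, keep it in the list.
- Otherwise remove it and *complete* it. To do so, use dynamic programming to find $Y\subseteq[j+1,N]$ maximizing $g(Y)$ subject to
$$\sum_{i\in Y}\lfloor 2N\xi_i/\rho(P)\rfloor\le2N-1,$$
and record $P\cup Y$ as a candidate.

The sets remaining after stage $N$ are also candidates. A completion has $\xi(Y)<\frac32\rho(P)$, so $\xi(P\cup Y)<1+\rho(P)/2\le1+\gamma_j(P)$. Thus every candidate satisfies (17), and any candidate that is a cover yields a violated inequality.

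Suppose some cover $C^*$ has $\xi(C^*)<1$. No set $C^*\cap[1,j]$ is discarded. If none of them is completed, then $C^*$ is a candidate. If $P=C^*\cap[1,j]$ is completed, then $\xi(C^*\setminus P)<\rho(P)$, so $C^*\setminus P$ is feasible for the dynamic program and $g(P\cup Y)\ge g(C^*)$. In both cases some candidate is a cover.

It remains to bound the lists. Let $P\ne P'$ be kept at stage $j$. Let $i$ be the first index at which they differ, say $i\in P$. Then
$$\rho(P')>2\gamma_j(P')\ge2\big(1-\xi(P\cap[1,i])\big)\ge2\rho(P).$$
If $\delta$ is the common denominator of $x$, all kept sets satisfy $1/\delta\le\rho\le1$. Each list therefore has at most $1+\log_2\delta$ members. □

**Theorem 2.** *For arbitrary capacities, each of the following tasks can be performed in time polynomial in the encoding length of the input.*

1. *Given a rational point $(x^*,y^*)$, either find an inequality that is valid for $conv(F)$ and violated by the point, or conclude that the point lies in $BF$. In particular, every point that violates an inequality (2) or (3) is cut off.*
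2. *Given a rational linear objective $\varphi$, find a point $(\bar x,\bar y)\in BF$ with*
$$\min_{BF}\varphi\le\varphi(\bar x,\bar y)\le\min_F\varphi.$$

*Proof.* Take the system defining $Z$, with all its auxiliary variables. Add the homogenized inequalities (16) for every knapsack constraint in (Q4). By Proposition 3, the vectors constructed from regular points in Theorem 1 satisfy them. The projection of the enlarged system thus still contains $conv(F)$, and each of its inequalities has polynomial encoding length.

Append a polynomial-size system $\Sigma$ of constraints on $(x,y)$, and use the following oracle. Check the explicitly listed constraints, including $\Sigma$. If they hold, apply Lemma 2 to the knapsack constraints of each vector $w^o$ or $w^{oo'}$ with $|w|>0$, after division by $|w|$. Vectors with $|w|=0$ are zero and need no check. If no violated inequality is found, *accept*. An accepted vector satisfies (Q4), so it projects to a point of $Z\subseteq BF$ that satisfies $\Sigma$.

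Nonemptiness of a rational polyhedron, given by a strong separation oracle and a bound on the encoding length of its inequalities, can be decided in oracle-polynomial time [13, Theorem 6.4.1]. Run that algorithm with our oracle, and stop at the first acceptance.

Suppose there is no acceptance. Every answer is then a correct oracle answer for the empty polyhedron, so the algorithm ends in polynomial time and declares emptiness. Let $W$ consist of the explicit constraints and the returned inequalities, excluding $\Sigma$. The same answers are correct for the polyhedron defined by $W$ and $\Sigma$, so this polyhedron is empty.

We therefore obtain, in polynomial time, either a point of $BF$ satisfying $\Sigma$, or an explicit system $W$ that is inconsistent with $\Sigma$ and whose projection contains $conv(F)$.

*Part 1.* Let $\Sigma$ be $(x,y)=(x^*,y^*)$. If no vector is accepted, Farkas' lemma gives a nonnegative combination of the inequalities of $W$ that involves only $(x,y)$ and is violated by $(x^*,y^*)$. Linear programming finds it.

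*Part 2.* Scale $\varphi$ to have integer coefficients. Then $\min_F\varphi$ is an integer, because for fixed $x$ the constraint matrix of $y$ is an interval matrix. Let $\Sigma$ be $\varphi\le\beta$ for an integer $\beta$.

The procedure accepts for $\beta=0$, since $0\in F$, and it does not accept for $\beta<\min_{LF}\varphi$. Bisection, which maintains one value of each kind, finds a $\beta$ that is accepted while $\beta-1$ is not. Then $\min_F\varphi\ge\beta$, and the accepted point has value at most $\beta$. □

*Remark 1.* Every nonempty 0–1 knapsack set on at most $n$ variables lies in a polytope that satisfies all its cover inequalities and has an extended formulation of size $n^{O(\log n)}$ [10, Section 5.4]. Using these polytopes in place of (Q4) gives an extended formulation of size $n^{O(\log n)}\log^2(2U)$ for a polytope between $conv(F)$ and $BF$. □

## 3. Special cases

### 3.1. Uncapacitated case

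Let $a_i=u_i$ for all $i$. For $A=[1,k]$ and $T\subseteq[k+1,n]$, inequality (3) becomes
$$y([1,k])+y(T)\le u_k+\sum_{j\in T}(u_j-u_k)x_j.$$
These are the inequalities of Barany et al. [4], which describe $conv(F)$ together with $LF$. In this case, therefore, $conv(F)=Z=BF$.

### 3.2. Single-node case

Let $u_k=\min\{\bar u,a([1,k])\}$ for some integer $\bar u$. A set $S$ is then a bottleneck cover exactly when $\lambda:=a(S)-\bar u>0$. For $i\in S$ and $k<i$, either $u_k=a([1,k])$ and $\sigma_k\ge\lambda$, or $u_k=\bar u$ and $\sigma_k\ge a_i$. Hence (2) is a flow cover inequality. At a point with $y_i=a_ix_i$ for all $i$, its form (6) reads
$$\sum_{i\in S}\min\{a_i,\lambda\}\,\xi_i\ge\lambda,\qquad \xi=\mathbf 1-x.\tag{18}$$

The following analogue of the knapsack results in [8, 16] shows that, unless P = NP, Theorem 2 cannot be strengthened to return a violated bottleneck cover inequality whenever one exists.

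**Proposition 5.** *Deciding whether a given point of $LF$ violates a bottleneck cover inequality is NP-complete, even in the single-node case.*

*Proof.* Membership in NP is clear. Take a subset sum instance with positive integers $w_1,\dots,w_N$, where $N\ge2$, and target $b\in[1,W]$, where $W=\sum_tw_t$.

Put $A_t=3\cdot4^{N-t}W$. Create $N$ pairs of periods, pair $t$ having capacities $A_t$ and $A_t+w_t$, and let $\bar u=\sum_tA_t+b-1$. Set
$$\eta=\frac{4^{-N}}{W+1},\qquad p_t=3\cdot4^{-t}\ \ (t<N),\qquad p_N=4^{1-N}-\eta(b+1)\ge3\cdot4^{-N}.$$
In pair $t$, let $\xi$ equal $p_t$ at the smaller capacity and $p_t+\eta w_t$ at the larger. Let $y_i=a_ix_i$ for all $i$.

Suppose a cover $S$ does not meet every pair exactly once, and let $t$ be the first exception. Since $\sum_{j>t}A_j+W=A_t/3$, the cover contains both periods of pair $t$, and $\lambda\le4A_t/3$. All capacities in earlier pairs exceed $\lambda$. The left side of (18) is therefore at least
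$$\lambda(1-4^{1-t})+2\cdot3\cdot4^{-t}\cdot\tfrac34\lambda>\lambda.$$
In particular (2) holds for the cover $[1,n]$. This gives $y([1,n])\le\bar u$, so the point lies in $LF$.

Now let $S$ meet every pair exactly once. Let $w$ be the sum of $w_t$ over the pairs in which $S$ takes the larger capacity. Then $\lambda=w-b+1\le W$, and $S$ is a cover exactly when $w\ge b$. In that case the left side of (18) equals $\lambda(1+\eta(w-b-1))$. Thus $S$ gives a violated inequality exactly when $w=b$. □

## 4. Lifted inequalities

A *lifting* of (2) is a valid inequality obtained by adding terms in the variables of periods outside $S$. Theorem 2 cannot be extended to all liftings unless P = NP.

**Proposition 6.** *Suppose that part 2 of Theorem 2 remains true when the returned point must also satisfy every lifting of (2) by a single pair $(x_j,y_j)$. Then P = NP.*

*Proof.* Take a subset sum instance as above, with $w_1\ge\dots\ge w_N$. Let $n=N+2$ and $S=[1,n-1]$. Define
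$$\lambda_1=w_1,\quad \rho_1=2W,\qquad \lambda_{t+1}=\rho_{t+1}=w_t\ \ (t\in[1,N]),\qquad \lambda_n=0.$$
For $i\in S$ put $a_i=\lambda_i+\rho_i$ and $d_i=\rho_i+\lambda_{i+1}$. Put $a_n=2W+2b$ and $d_n=0$.

The cover $S$ has $\sigma_k=\lambda_{k+1}$ for $k\in[0,n-1]$, so its coefficients in (2) are the numbers $\rho_i$. Consider
$$y(S)+\sum_{i\in S}\rho_i(1-x_i)+y_n-(2W+b-1)x_n\le u_n.\tag{19}$$
This holds at every point of $F$ with $x_n=0$.

Let $x_n=1$ and $Q=\{i\in S:x_i=0\}$. If $1\notin Q$, then $\rho(Q)\le W$ and (19) holds. If $1\in Q$, put $w=\rho(Q\setminus\{1\})$. By (1), the largest total production is $u_n+\min\{0,2b-2w\}$. The largest value of the left side of (19) is then $u_n+1-|w-b|$.

Thus (19) is a lifting exactly when no subset sums to $b$. Apply the supposed algorithm to maximize its left side. The value at the returned point is at most $u_n$ if no subset sums to $b$, and at least $u_n+1$ otherwise. □

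Proposition 6 does not apply to the explicit liftings of [2], whose coefficients come from a lower bound on the lifting function. We do not know whether all of those can be enforced in polynomial time for arbitrary capacities.

## 5. Conclusions

For arbitrary capacities, every point that violates a bottleneck cover or pack inequality can be cut off in polynomial time, although recognizing a violated bottleneck cover inequality is NP-complete. The step from one block to many rests on the inventory layers, which require the disjunctions to be linked only in pairs.

The degree of the polynomial is large, and we have not tested the method computationally. A combinatorial algorithm with the same guarantee would be of interest. So would extensions to the explicit liftings of [2] and to the paths with inventory bounds and backlogging studied in [1].

## References

1. Atamtürk, A., Küçükyavuz, S., Tezel, B.: Path cover and path pack inequalities for the capacitated fixed-charge network flow problem. SIAM J. Optim. **27**, 1943–1976 (2017)
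2. Atamtürk, A., Muñoz, J.C.: A study of the lot-sizing polytope. Math. Program. **99**, 443–465 (2004)
3. Balas, E.: Disjunctive programming: Properties of the convex hull of feasible points. Discrete Appl. Math. **89**, 3–44 (1998)
4. Barany, I., Van Roy, T.J., Wolsey, L.A.: Uncapacitated lot sizing: The convex hull of solutions. Math. Program. Study **22**, 32–43 (1984)
5. Bazzi, A., Fiorini, S., Huang, S., Svensson, O.: Small extended formulation for knapsack cover inequalities from monotone circuits. In: Proc. SODA, 2326–2341 (2017)
6. Bienstock, D., McClosky, B.: Tightening simple mixed-integer sets with guaranteed bounds. Math. Program. **133**, 337–363 (2012)
7. Carr, R.D., Fleischer, L.K., Leung, V.J., Phillips, C.A.: Strengthening integrality gaps for capacitated network design and covering problems. In: Proc. SODA, 106–115 (2000)
8. Del Pia, A., Linderoth, J., Zhu, H.: On the complexity of separating cutting planes for the knapsack polytope. arXiv:2111.06556 (2021)
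9. Faenza, Y., Malinović, I., Mastrolilli, M., Svensson, O.: On bounded pitch inequalities for the min-knapsack polytope. arXiv:1801.08850 (2018)
10. Fiorini, S., Huynh, T., Weltge, S.: Strengthening convex relaxations of 0/1-sets using Boolean formulas. arXiv:1711.01358 (2017)
11. Florian, M., Klein, M.: Deterministic production planning with concave costs and capacity constraints. Manage. Sci. **18**, 12–20 (1971)
12. Florian, M., Lenstra, J.K., Rinnooy Kan, A.H.G.: Deterministic production planning: Algorithms and complexity. Manage. Sci. **26**, 669–679 (1980)
13. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, 1988
14. Ibarra, O.H., Kim, C.E.: Fast approximation algorithms for the knapsack and sum of subset problems. J. ACM **22**, 463–468 (1975)
15. Kaparis, K., Letchford, A.N.: Separation algorithms for 0-1 knapsack polytopes. Math. Program. **124**, 69–91 (2010)
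16. Klabjan, D., Nemhauser, G.L., Tovey, C.: The complexity of cover inequality separation. Oper. Res. Lett. **23**, 35–40 (1998)
17. Levi, R., Lodi, A., Sviridenko, M.: Approximation algorithms for the capacitated multi-item lot-sizing problem via flow-cover inequalities. Math. Oper. Res. **33**, 461–474 (2008)
18. Li, S.: Constant approximation algorithm for non-uniform capacitated multi-item lot-sizing via strong covering inequalities. arXiv:1610.02056 (2016)
19. Padberg, M.W., Van Roy, T.J., Wolsey, L.A.: Valid linear inequalities for fixed charge problems. Oper. Res. **33**, 842–861 (1985)
20. Pochet, Y.: Valid inequalities and separation for capacitated economic lot sizing. Oper. Res. Lett. **7**, 109–115 (1988)
21. Sherali, H.D., Adams, W.P.: A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM J. Discrete Math. **3**, 411–430 (1990)
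22. Wolsey, L.A.: Submodularity and valid inequalities in capacitated fixed charge networks. Oper. Res. Lett. **8**, 119–124 (1989)
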